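\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\attn}{\mathrm{attn}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Short Proofs of the Expressivity Theorems\\ for Equivariant Vision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vision transformers can be made equivariant by constraining their affine maps
to commute with a symmetry group. \^Ong and B\"okman proved two theorems about
what such models can express: for a single attention head the constraint
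excludes no equivariant function, and the models for a group $G$ embed into the
models for each subgroup $H$. We give short, self-contained proofs of both
theorems at full strength. The first follows from one identity, which expresses
the attention scores through a ratio of two distances between outputs of the
layer. This identity replaces both analytic continuation arguments of the
original proof, and biases need no separate treatment. The second follows from
one change of variables, which applies to attention and MLP layers alike.
\end{abstract}

\section{Introduction}

\textit{Equivariant neural networks} respect a prescribed symmetry of their
data for every value of their weights \cite{cohen}. For a transformer
\cite{vaswani,dosovitskiy}, a direct way to achieve this is to let a group $G$
act orthogonally on the token features and to admit only those affine maps that
commute with the action. It is then natural to ask how much expressive power
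the constraint costs.

\^Ong and B\"okman \cite{ong-unified} answer this question with two theorems on
vision transformers (ViTs) equivariant to discrete subgroups of
$\mathrm{O}(2)$. The first says that a single-head self-attention layer which
is equivariant as a function can be written with equivariant query, key, and
value maps. The second, their embedding theorem, says that passing from $G$ to
a subgroup can only enlarge the model class, and gives a condition under which
the class strictly grows.

We reprove both theorems. The first contains the mathematical difficulty, and
our proof of it can be summarized as follows. If the input has only two
different tokens, each output token lies on the segment between their two
values. The ratio in which it divides this segment records the attention
scores, and $G$ preserves such ratios. Hence the scores are invariant, up to
the shifts that softmax ignores.

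The statements are given in Section~\ref{sec:method}, and the complete proofs
in the appendices. No result of Ref.~\cite{ong-unified} and no identifiability
theorem is assumed.

\section{Related Works}

Theorems~\ref{thm:attn} and~\ref{thm:embed} are due to
Ref.~\cite{ong-unified}, whose architecture extends those of
Refs.~\cite{flopping,octic}. From the original proof of Theorem~\ref{thm:attn}
we keep two easy steps: constant sequences reveal the value map, and the key
map can be merged into the query map. For Theorem~\ref{thm:embed}, the authors
of Ref.~\cite{ong-unified} remark that restricting the group action should give
a quick abstract proof, but they write out a longer one in order to obtain an
explicit conversion of the weights. Our proof carries out their remark and
retains the explicit conversion.

Theorem~\ref{thm:attn} is closely related to identifiability, which is known to
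turn equivariance of a function into constraints on its weights
\cite{shahverdi}. In Ref.~\cite{henry}, a single softmax head without biases is
shown to be identifiable, and the bias-free case of the theorem follows.
Several heads are treated in Refs.~\cite{kim,ong-tradeoffs}. In particular,
Ref.~\cite{ong-tradeoffs} characterizes bias-free equivariant multi-head
attention on at least three tokens, and Ref.~\cite{chen} extends this to biases
and looped layers, again for at least three tokens. These characterizations
contain Theorem~\ref{thm:attn} under their respective hypotheses, but they
solve the harder problem of telling heads apart.

The argument closest to ours comes from learning theory. In
Ref.~\cite[Section~4]{bhattamishra}, a bias-free head with scalar output is
learned from inputs of length one and two, by inverting a sigmoid and solving
linear systems for the columns of the score matrix (see
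Ref.~\cite[Lemma~E.2]{hessian} for a version using length two only). For two
tokens and no biases, our Eq.~\eqref{eq:ratio} is a geometric form of that
inversion. The inputs $(z,y,\dots,y)$ are not new either: Ref.~\cite{chen}
notes that they suffice for multi-head identification. What we add is to write
the inversion as a ratio of distances. In this form it is visibly invariant and
holds with biases at every length $L\ge2$, so that the theorem follows without
reconstructing any matrix.

\section{Group theory preliminaries}

Vector spaces are real and finite-dimensional, and representations are
orthogonal. For $G$-representations $V$ and $V'$, we write $\Hom_G(V,V')$ and
$\Aff_G(V,V')$ for the linear and the affine maps that commute with $G$. If $J$
is an equivariant linear map, then so is its transpose $J^t$, because
$g^t=g^{-1}$. For a finite $G$-set $X$, the space $C(X,V)$ of maps $X\to V$
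carries the action $(gf)(a)=g\,f(g^{-1}a)$, and $\R^X:=C(X,\R)$.

For Theorem~\ref{thm:embed} we also need a textbook fact \cite{serre}: a
representation of a finite group $G$ is a direct sum of irreducible
representations (\textit{irreps}), with uniquely determined multiplicities. We
denote the real irreps by $V_\rho$, $\rho\in\widehat G$.

\section{Method}
\label{sec:method}

\subsection{Single-head Self-Attention}

Let $V$ be a $G$-representation and let $L\ge1$. Affine query, key, and value
maps $\phi_q,\phi_k,\phi_v:V\to V$ define the layer $\attn:V^L\to V^L$ by
\begin{equation}
\label{eq:attn}
\attn(x)_a=
\frac{\sum_{b=1}^L e^{\ip{\phi_q(x_a)}{\phi_k(x_b)}}\,\phi_v(x_b)}
     {\sum_{b=1}^L e^{\ip{\phi_q(x_a)}{\phi_k(x_b)}}}.
\end{equation}
A temperature can be absorbed into $\phi_q$. An affine output projection can be
absorbed into $\phi_v$, since the attention weights sum to one. We let $G$ act
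by $gx=(gx_1,\dots,gx_L)$. In a ViT the group also permutes the positions, but
this leads to the same notion of equivariance, because $\attn$ commutes with
every permutation of the positions.

If the three maps are equivariant, then so is $\attn$. Can unconstrained maps
produce any further equivariant functions? They cannot (see
Appendix~\ref{app:attn} for the proof):

\begin{theorem}[{\cite[Theorem~1]{ong-unified}}]
\label{thm:attn}
Let $V$ be an orthogonal $G$-representation, and let $\attn$ be given by
Eq.~\eqref{eq:attn} with arbitrary affine query, key, and value maps. If
$\attn$ is $G$-equivariant, then the same function is obtained from query, key,
and value maps in $\Aff_G(V,V)$.
\end{theorem}

Our proof does not require $G$ to be finite. It also uses so little about the
scores that it applies to non-analytic ones, such as those computed by a ReLU
network (see Appendix~\ref{app:scores}):

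\begin{proposition}
\label{prop:scores}
Let $L\ge2$, let $\phi_v$ be affine and nonconstant, and replace the scores in
Eq.~\eqref{eq:attn} by $s(x_a,x_b)$, where $s:V\times V\to\R$ is continuous.
The resulting layer is $G$-equivariant if and only if $\phi_v$ is equivariant
and $s(z,y)-s(z,z)$ is invariant under $(z,y)\mapsto(gz,gy)$ for all $g\in G$.
\end{proposition}

\subsection{The Embedding Theorem}

We first recall the model of Ref.~\cite{ong-unified}. Let $G\le\mathrm{O}(2)$
be discrete, hence finite, and let $U,\cH\subset\R^2$ be nonempty finite
$G$-stable sets, the base patch and the set of patch positions. An image is an
element $\cI\in C(U+\cH,\R^3)$, where $G$ acts trivially on the colors. Its
patch at $a\in\cH$ is the function $\cI_a(u):=\cI(a+u)$ on $U$, so that
\begin{equation}
\label{eq:patch}
(g\cI)_{ga}=g\,\cI_a .
\end{equation}
Tokens lie in $V=\bigoplus_{\rho\in\widehat G}\R^{C_\rho}\otimes V_\rho$. For
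coupled attention with $h$ heads, $h$ divides every $C_\rho$, and $V=E^h$ is
the orthogonal sum of $h$ copies of the \textit{head space}
$E=\bigoplus_{\rho}\R^{C_\rho/h}\otimes V_\rho$. The hidden units of each MLP
form a finite $G$-set $X$, with $n_\alpha$ orbits of each isomorphism type
$\alpha$.

The patch embedding and positional encoding send $\cI$ to the token sequence
$a\mapsto l(\cI_a)+p(a)$, where $l\in\Hom_G(C(U,\R^3),V)$ and $p\in C(\cH,V)$
is $G$-invariant. They are followed by $\delta$ blocks, each made of an
attention layer and an MLP. With their residual connections, both kinds of
layer have the form
\begin{equation}
\label{eq:layer}
x\mapsto x+B\,N(Ax),
\end{equation}
where $A$ and $B$ are arbitrary $G$-equivariant affine maps applied to each
token, and $N$ has no learnable parameters:
\begin{enumerate}[label=(\roman*)]
\item For attention, $A=(\phi_q,\phi_k,\phi_v):V\to(E^h)^3$, and $B:E^h\to V$
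is the output projection. In each head, $N$ sends queries, keys, and values
$Q,K,Z\in C(\cH,E)$ to
$a\mapsto\sum_b\mathrm{softmax}_b\big(\ip{Q(a)}{K(b)}\big)Z(b)$.
\item For the MLP, $A:V\to\R^X$ and $B:\R^X\to V$, and $N$ applies a fixed
activation function to every entry. The Fourier transforms of
Ref.~\cite{ong-unified} are equivariant linear bijections, which we absorb into
$A$ and $B$.
\end{enumerate}
We write $\cF_G[\delta,h;(C_\rho),(n_\alpha)]$ for the set of functions
obtained in this way. All of them are $G$-equivariant: this holds for the first
layer by Eq.~\eqref{eq:patch}, for (i) because $G$ preserves the inner product
of $E$, and for (ii) because $G$ only permutes the entries.

\begin{theorem}[{\cite[Theorem~2]{ong-unified}}]
\label{thm:embed}
Let $H\le G$, let $W=\bigoplus_{\sigma\in\widehat H}\R^{D_\sigma}\otimes W_\sigma$,
and let $R:V\to W$ be an $H$-equivariant linear bijection, applied to each
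token. Let $m_\beta$ be the number of $H$-orbits of type $\beta$ in $X$. Then
\begin{equation}
R\circ\cF_G[\delta,h;(C_\rho),(n_\alpha)]\;\subset\;
\cF_H[\delta,h;(D_\sigma),(m_\beta)].
\end{equation}
The two sets differ whenever $\dim\Hom_H(\R^U,W)>\dim\Hom_G(\R^U,V)$.
\end{theorem}

The proof is given in Appendix~\ref{app:embed}. In Ref.~\cite{ong-unified}, the
map $R$ is called $\mathrm{Res}^G_H$ and is also assumed to be an isometry,
which we do not need.

\section{Discussion}

The original proof of Theorem~\ref{thm:attn} tests the layer on two tokens
padded with zeros. The padding brings a third value into the average, so that
two unknown weights appear at once. They are separated in two rounds, first for
the score of a token with itself and then for general scores, and each round
uses analytic continuation and monotonicity. A last step separates the query
bias from the score matrix. Padding with copies of the second token leaves only
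one unknown, and its logarithm is, up to a constant, linear in the difference
of the two tokens. One identity and a spanning argument therefore suffice, and
the query map never has to be split into a matrix and a bias.

The original proof of Theorem~\ref{thm:embed} has five steps and an auxiliary
lemma, with separate commutative diagrams for the patch embedding, queries and
keys, scores, values, MLP, and residual connections. The one point that
restriction of the group action does not settle is that $R$ may mix the heads.
In the form \eqref{eq:layer} this is harmless, since only $N$ sees the heads
and $R$ is absorbed into $A$ and $B$. Every layer is then converted by the same
formula, Eq.~\eqref{eq:convert}.

\section{Limitations and Future Work}

Like Theorem~\ref{thm:attn} itself, the ratio argument concerns a single head.
With several heads, the output is a sum of points on different segments, and
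the group may permute the heads \cite{ong-tradeoffs}. It would be interesting
to know whether that case has an equally elementary geometric proof.

\appendix

\section{Proof of Theorem 1}
\label{app:attn}

Let $w_k$ and $w_v$ be the linear parts of $\phi_k$ and $\phi_v$, and define
the affine map $q:=w_k^t\circ\phi_q$. The score
$\ip{\phi_q(x_a)}{\phi_k(x_b)}$ differs from $\ip{q(x_a)}{x_b}$ by a term
independent of $b$, so the maps $(q,\Id,\phi_v)$ also represent $\attn$. The
value map is equivariant, because $\phi_v(z)=\attn(z,\dots,z)_1$. If $L=1$ or
$w_v=0$, the layer does not depend on $q$, and we replace $q$ by $0$.
Otherwise, we show that $q$ is already equivariant.

Let $z\in V$ and $u\notin\ker w_v$. On the input $(z,z+u,\dots,z+u)$, the first
output token is
\begin{equation}
\label{eq:mean}
o=\frac{\phi_v(z)+\lambda\,\phi_v(z+u)}{1+\lambda},
\qquad \lambda=(L-1)\,e^{\ip{q(z)}{u}} .
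\end{equation}
Since $\phi_v(z)\ne\phi_v(z+u)$, this gives
\begin{equation}
\label{eq:ratio}
(L-1)\,e^{\ip{q(z)}{u}}
=\frac{\lVert o-\phi_v(z)\rVert}{\lVert o-\phi_v(z+u)\rVert}.
\end{equation}
Replacing $(z,u)$ by $(gz,gu)$ moves all three points $o$, $\phi_v(z)$, and
$\phi_v(z+u)$ by the isometry $g$, so the right-hand side does not change.
Hence
\[
\ip{g^{-1}q(gz)}{u}=\ip{q(gz)}{gu}=\ip{q(z)}{u}
\qquad\text{for all } u\notin\ker w_v .
\]
These $u$ span $V$: if $u_0$ is one of them, any $v\in\ker w_v$ is the
difference $(v+u_0)-u_0$ of two of them. Therefore $q(gz)=g\,q(z)$.
\qed

\section{Proof of Proposition 1}
\label{app:scores}

Put $\bar s(z,y):=s(z,y)-s(z,z)$. The scores $s$ and $\bar s$ give the same
attention weights, so the two conditions are sufficient. Conversely, suppose
that the layer is equivariant. Constant sequences show that $\phi_v$ is
equivariant. Eqs.~\eqref{eq:mean} and~\eqref{eq:ratio} hold with
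$\bar s(z,z+u)$ in place of $\ip{q(z)}{u}$, so
$\bar s(gz,gz+gu)=\bar s(z,z+u)$ for all $u\notin\ker w_v$. These $u$ are dense
in $V$, and $\bar s$ is continuous.
\qed

\section{Proof of Theorem 2}
\label{app:embed}

\textit{Step 1: the inclusion.}
Since $W\cong E^h$ as $H$-representations, each $\sigma\in\widehat H$ has
multiplicity $D_\sigma/h$ in $E$. Thus $h$ divides $D_\sigma$, and there is an
$H$-equivariant linear bijection $J$ from $E$ to the head space of the
$H$-model. By the definition of the $m_\beta$, there is also an $H$-equivariant
bijection from $X$ to the set of hidden units of the $H$-model.

Consequently, the parameter-free maps $N$ and $N'$ in corresponding layers of
the two models satisfy $N'\circ S=T\circ N$ for some $H$-equivariant linear
bijections $S$ and $T$, applied to each token. For the MLP, let $S=T$ relabel
the hidden units. For attention, take $S=((J^t)^{-1},J,J)$ and $T=J$ in each
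head; this leaves the scores unchanged and applies $J$ to the values.

Given a $G$-model, define an $H$-model by
\begin{equation}
\label{eq:convert}
l'=R\,l,\qquad p'=R\,p,\qquad A'=S\,A\,R^{-1},\qquad B'=R\,B\,T^{-1},
\end{equation}
where the last two formulas are used in every layer. The maps $l'$, $A'$, and
$B'$ are compositions of $H$-equivariant maps, and $p'$ is $H$-invariant, so
these parameters are admissible. The initial tokens of the new model are $R$
times those of the old one, and every layer preserves this relation:
\[
Rx+B'N'(A'Rx)=R\big(x+B\,N(Ax)\big).
\]

\textit{Step 2: strictness.}
Since $C(U,\R^3)$ consists of three copies of $\R^U$, and $V\cong W$ as
$H$-representations, the hypothesis gives an $l\in\Hom_H(C(U,\R^3),V)$ that is
not $G$-equivariant. Choose $g\in G$ and a patch $P$ with $l(gP)\ne g\,l(P)$,
and put $f(\cI)(a):=l(\cI_a)$. Then $R\circ f\in\cF_H$, as we see by taking
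$l'=Rl$, $p'=0$, and every $B'=0$. Now pick $a\in\cH$ and an image with
$\cI_a=P$. By Eq.~\eqref{eq:patch},
\[
f(g\cI)(ga)=l(gP)\ne g\,l(P)=\big(gf(\cI)\big)(ga).
\]
So $f$ is not $G$-equivariant, and hence $f\notin\cF_G$. As $R$ is injective,
$R\circ f\notin R\circ\cF_G$.
\qed

\end{document}
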